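# Languages as half-spaces: finite-dimensional string kernels for automatic classes with a finite mistake bound

Claude

*Autonomous unpublished manuscript*

**Abstract** A class of languages is automatic if one finite automaton, reading a string and the name of a language in parallel, decides membership. We prove that every automatic class learnable with a bounded number of mistakes is a class of half-spaces for a string kernel of finite dimension. The features are computed by fixed weighted automata with finitely many decay parameters. The values of these parameters depend on a bound on the lengths of strings and names, but the dimension does not. If the lengths of members and names differ by a bounded amount, one polynomial-time kernel serves all lengths. The mistake bound cannot be weakened to PAC learnability: we give an automatic class, efficiently PAC-learnable from positive data, that needs unbounded dimension under every kernel.

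**Keywords** Kernel methods · Grammatical inference · Automatic classes · Sign-rank

## 1 Introduction

A learner of formal languages must commit to a representation before it sees any strings. Kernel methods offer a uniform choice: strings become vectors, and a language is described by a linear condition. Clark, Costa Florêncio and Watkins (2011) developed this idea for grammatical inference. Their *planar languages* are the preimages of affine subspaces, and they are learned by taking the affine span of the positive examples. In dimension $d$ this learner makes at most $d+1$ mistakes, however long the strings are.

That argument starts from a kernel and arrives at a learnable class. It leaves open how much is lost by insisting on a kernel. Clark et al. observe that any single language is planar for a kernel designed for it, so the question has to be asked about classes. If a class can be learned with boundedly many mistakes, by whatever method, does some finite-dimensional kernel make all its languages linear?

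For arbitrary classes the answer is no, even if half-spaces are allowed. The lines of finite projective planes can be learned with two mistakes, yet they need unbounded dimension (see Alon et al. 2016). In grammatical inference, however, the classes of interest are usually defined by automata.

We consider the *automatic classes* (Jain et al. 2012). Their languages $L_y$ are named by strings $y$, and a finite automaton reading $x$ and $y$ in parallel decides whether $x\in L_y$. The cross-serial dependencies of Swiss German (Shieber 1985) give a natural example. There $y$ is a sequence of nouns, $L_y$ contains the sequences of verbs that agree with it, and the automaton expresses the rule of agreement. The rule may depend on context, ignore some material, or tolerate a few errors.

Our main result, Theorem 14, is that **every automatic class with a finite mistake bound consists of half-spaces in a feature space of fixed finite dimension**. The features are computed by weighted automata, as are those of the gap-weighted subsequence kernel. Only the numerical values of the decay parameters depend on the lengths involved.

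There are two limits to this result. Half-spaces cannot be replaced by hyperplanes (Sect. 4.2), and the mistake bound cannot be replaced by PAC learnability, even from positive data (Theorem 17). The result concerns representational power: the dimensions obtained are far too large for practical use.

### 1.1 Techniques

Clark et al. use a transcendental decay factor to keep apart the contributions of different gaps. We use a sequence of decay factors, each infinitely smaller than the one before.

Give the $i$th position of a string the weight $t^i$. When the feature values of two strings are subtracted, their common prefix cancels and the first disagreement dominates. A ratio of two such differences reveals any chosen feature of the common prefix. That prefix can then be removed by inverting a matrix. In this way finitely many features simulate any program that takes common prefixes and applies finite-state transductions a bounded number of times.

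We then show that a finite mistake bound yields such a program. While each string determines the other, up to finitely many choices, the program can jump over a long stretch by comparing one string with a prediction made from the other. When this fails, it rewrites both strings into a normal form that discards irrelevant information. If this rewriting had to be repeated too often, a semigroup argument would produce arbitrarily long chains of thresholds in the class.

### 1.2 Previous work

The least dimension in which a class consists of half-spaces is its *sign-rank*. Ben-David et al. (2002) and Alon et al. (2016) showed that it is not bounded in terms of the VC dimension.

The closest positive result is due to Göös et al. (2025). They proved that the relation "Hamming distance $k$" has sign-rank $2^{O(k)}$ at all lengths, refuting a conjecture made in several papers. They extended this to the reductions and compositions of Fang et al. (2025). Their method compresses matrices and tests a determinant. It gives far better dimensions than ours, and it applies to relations built from rank conditions. Our theorem assumes no algebraic form, only an automaton and a mistake bound.

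### 1.3 Outline

Section 2 fixes notation. Section 3 converts string programs into kernels and gives a condition under which an automaton has such a program. Section 4 derives this condition from learnability and presents the counterexample for PAC learning. Section 5 discusses what remains open.

## 2 Preliminaries

Alphabets are finite. We write $\epsilon$ for the empty string and $u^R$ for the reversal of $u$. The longest common prefix of $u$ and $v$ is $u\wedge v$. The string $u\backslash v$ is $v$ with the prefix $u\wedge v$ removed.

A *rational function* is a function on strings computed by a possibly nondeterministic finite transducer. Its domain is regular, so it extends to a total rational function.

### 2.1 Automatic classes

A relation on strings is *automatic* if a finite automaton accepts it when the arguments are read in parallel, the shorter ones being padded on the right. Relations first-order definable from automatic relations are automatic (Khoussainov and Nerode 1995). The lexicographic order is automatic, and every function with an automatic graph is rational.

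**Definition 1** A class $\mathcal L=(L_y)_{y\in I}$ of languages over $\Sigma$, with a regular set of names $I\subseteq\Sigma^*$, is *automatic* if the relation "$y\in I$ and $x\in L_y$" is automatic.

It is convenient to have arguments of equal length. Let $\Gamma=\Sigma\cup\{\diamond\}$, let $x^{[n]}=x\diamond^{n-|x|}$, and let $D=\bigcup_n\Gamma^n\times\Gamma^n$. The *membership relation* of $\mathcal L$ is
$$R=\{(x^{[n]},y^{[n]}) : y\in I,\ x\in L_y,\ n\ge |x|,|y|\}\subseteq D.$$
It is a regular language over $\Gamma\times\Gamma$.

### 2.2 Kernels

Let $K_0=\mathbb Q$ and $K_r=K_{r-1}(t_r)$. Order $K_r$ so that $t_r$ is positive and smaller than every positive element of $K_{r-1}$, and put $K=\bigcup_rK_r$.

A *series* is a function computed by a weighted automaton over $K$:
$$f(w)=\iota A(w)\omega,\qquad A(a_1\cdots a_n)=A(a_1)\cdots A(a_n).$$
Here $\iota$ is a row vector, $\omega$ is a column vector, and the $A(a)$ are square matrices. All their entries lie in some $K_r$.

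We use the standard closure properties (see Sakarovitch 2009). Characteristic functions of regular languages are series. Series are closed under linear combinations, pointwise products, reversal, and the Cauchy product $w\mapsto\sum_{uv=w}f(u)g(v)$. If $f$ is a series and $\rho$ is a total rational function, then $f\circ\rho$ is a series, because $\rho$ has an unambiguous transducer.

**Definition 2** A relation $R\subseteq D$ has a *kernel representation of dimension $d$* if there are

- series $f_1,\dots,f_d,g_1,\dots,g_d$ with weights in some $\mathbb Z[t_1,\dots,t_r]$, and
- for each $n\ge1$, a tuple $t^{(n)}$ of $r$ positive rationals, computable in time polynomial in $n$,

such that, for all $x,y\in\Gamma^n$, the value of $\sum_i f_i(x)g_i(y)$ at $t^{(n)}$ is positive if $(x,y)\in R$ and negative otherwise.

The feature map is $\phi=(f_1,\dots,f_d)$, and $\psi=(g_1,\dots,g_d)$ gives the normal vectors of the half-spaces. The kernel $\langle\phi(x),\phi(x')\rangle$ can be evaluated exactly at $t^{(n)}$ in polynomial time.

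A class has *sign-rank* at most $d$ if, for any finite sets of strings and names, there are vectors $\phi_x,\psi_y\in\mathbb R^d$ whose inner product is positive when $x\in L_y$ and negative otherwise. A kernel representation of the membership relation therefore bounds the sign-rank.

## 3 Representations

For $a,b\in K$, write $a\approx_s b$ if $|a-b|$ is smaller than every positive element of $K_s$. This is an equivalence relation, and it becomes finer as $s$ increases. A polynomial in $t_{s+1}$ over $K_s$ is $\approx_s$ its constant term.

If $a\approx_s b$ and $a'\approx_s b'$ with $b,b'\in K_s$, then
$$a+a'\approx_s b+b',\qquad aa'\approx_s bb',\qquad a/a'\approx_s b/b'. \tag{1}$$
The last relation assumes $b'\ne0$, which implies $a'\ne0$.

**Definition 3** A function $D\to K$ is *bilinear* if it is a finite sum $\sum_i f_i(x)g_i(y)$ with series $f_i,g_i$. A *fraction* is a quotient $N/M$ of bilinear functions, with $M$ nowhere zero. A function $F$ on $D$ is *approximable* if its values lie in one field $K_r$ and, for every $s$, some fraction $G$ satisfies $G\approx_s F$ at all points of $D$.

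It suffices to check this condition for large $s$.

**Lemma 4**

*(a) Bilinear functions are approximable. Approximable functions are closed under sums, products, and division by a nowhere-zero approximable function.*

*(b) Let $F$ take its values in $K_r$. If for every $s\ge r$ there is an approximable $F_s$ with $F_s\approx_s F$ everywhere, then $F$ is approximable.*

*Proof* Bilinear functions form a ring containing the constants. Hence fractions are closed under sums, products, and division by a nowhere-zero fraction. Part (a) follows from (1). For (b), choose a fraction $G\approx_s F_s$. Then $G\approx_s F$. □

We next describe the computations that features can simulate.

**Definition 5** A *bounded program* is a finite tree of instructions acting on string variables. Its input is a pair $(x,y)\in D$. An instruction either tests a variable for membership in a fixed regular language and branches, or assigns to a variable one of
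$$uv,\qquad \rho(u),\qquad u\wedge v,\qquad u\backslash v.$$
Here $u,v$ are variables and $\rho$ is a fixed total rational function. Each leaf accepts or rejects.

Such a program can keep a finite control state, inspect and remove first letters, and run a loop a bounded number of times. It can also test whether $u$ is a prefix of $v$, since this means $v\backslash u=\epsilon$.

Call a string-valued function $\sigma$ on $D$ *tame* if $f\circ\sigma$ is approximable for every series $f$.

**Proposition 6** *The functions $x$ and $y$ are tame, and the four operations of Definition 5 preserve tameness.*

*Proof* The functions $f(x)$ and $f(y)$ are bilinear. Now let $\sigma,\tau$ be tame, and let $f(w)=\iota A(w)\omega$ be a series over $K_r$.

*Concatenation and rational functions.* The value $f(\sigma\tau)=(\iota A(\sigma))(A(\tau)\omega)$ is a sum of products of approximable functions. The value $f(\rho(\sigma))$ is approximable because $f\circ\rho$ is a series.

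For the other two operations, fix $s\ge r$ and put $t=t_{s+1}$. We will apply Lemma 4(b).

*Common prefixes.* Append two different new letters to $\sigma$ and $\tau$, obtaining tame functions $\sigma'$ and $\tau'$. Extend $A$ arbitrarily to the new letters, and assign distinct integers $c(a)$ to all letters. Define
$$g(w)=\sum_{w=paz}t^{|p|}f(p)c(a),\qquad h(w)=\sum_{w=paz}t^{|p|}c(a),$$
where $a$ ranges over letters and $p,z$ over strings. Both are Cauchy products of series.

At a given input, let $p=\sigma\wedge\tau$. Let $a\ne b$ be the letters following $p$ in $\sigma'$ and $\tau'$. All terms with shorter prefixes cancel, so
$$g(\sigma')-g(\tau')=t^{|p|}\big((c(a)-c(b))f(p)+tP_1(t)\big),$$
$$h(\sigma')-h(\tau')=t^{|p|}\big(c(a)-c(b)+tP_2(t)\big),$$
with $P_1,P_2\in K_s[t]$. Both differences are approximable, and the second is nowhere zero. Their quotient is therefore approximable, and it is $\approx_s f(\sigma\wedge\tau)$ by (1).

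*Removing a prefix.* Put $B(a)=A(a)+t\,\mathrm{Id}$. These matrices are invertible, since their determinants are monic polynomials in $t$. Moreover $\iota B(w)\omega\approx_s f(w)$ for every $w$. The entries of $B(w)^{-1}$ are series in $w$, because $w\mapsto(B(w)^{-1})^{\mathsf T}$ is multiplicative. Since $\sigma\wedge\tau$ is tame, the function
$$\iota B(\sigma\backslash\tau)\omega=\iota B(\sigma\wedge\tau)^{-1}B(\tau)\omega$$
is approximable. It is $\approx_s f(\sigma\backslash\tau)$. □

### 3.1 From programs to half-spaces

**Proposition 7** *Suppose that a bounded program decides $R\subseteq D$. Then some bilinear function $H$ is positive on $R$ and negative on $D\setminus R$. Moreover, $R$ has a kernel representation of finite dimension.*

*Proof* All assignments are total. Hence every string tested in the program is a function defined on all of $D$, and it is tame by Proposition 6. The indicator of each test is therefore approximable. The indicator $F$ of $R$ is a polynomial in these indicators, so it is approximable too.

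Choose a fraction $N/M\approx_0F$. It exceeds $1/2$ on $R$ and is below $1/2$ elsewhere. Thus $H=(2N-M)M$ has the required signs.

Write $H=\sum_{i=1}^d f_i(x)g_i(y)$, with all weights in $K_r$. Multiply all vectors and matrices in these series by a common denominator $\Delta$. On inputs of length $n$ this multiplies $H$ by $\Delta^{2n+4}>0$. We may therefore assume that all weights lie in $\mathbb Z[t_1,\dots,t_r]$.

There is now an integer $c$ such that, on inputs of length $n\ge1$, the polynomial $H(x,y)$ has degree at most $cn$, and the absolute values of its coefficients sum to at most $2^{cn}$. Its sign in $K_r$ is the sign of one coefficient. The relevant monomial is found by minimising the exponent of $t_r$, then that of $t_{r-1}$, and so on. Put
$$\eta=2^{-cn-1},\qquad t^{(n)}_j=\eta^{(cn+1)^{j-1}}.$$
This monomial becomes a strictly lower power of $\eta$ than any other that occurs. Its coefficient has absolute value at least 1, and $2^{cn}\eta=1/2$. The substitution therefore preserves the sign. Since $r$ is fixed, the parameters have polynomially many bits. □

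### 3.2 Expressive power

Let $R\subseteq D$ be regular. Fix its minimal complete deterministic automaton over $\Gamma\times\Gamma$, with state set $Q$. For $|u|=|v|$, let $\mu(u,v)$ be the transition map of $(u,v)$. Maps act on the right, and we abbreviate $q\,\mu(u,v)$ to $q\cdot(u,v)$. Let $R_q$ be the relation accepted from $q$.

The *profile* of a string on the first track is
$$\alpha(u)=\{\mu(u,v):|v|=|u|\}.$$
We have $\alpha(uu')=\alpha(u)\alpha(u')$, so $\alpha$ is a morphism onto a finite monoid. Profiles $\beta(v)$ on the second track are defined symmetrically.

A state $q$ *separates* strings $u,u'$ of equal length if, for some $v$, exactly one of $(u,v)$ and $(u',v)$ belongs to $R_q$. For $|u|=|u'|$ we have the following substitution rule:
$$\text{if }q\text{ separates }uz,u'z\text{ and }\alpha(z)=\alpha(z'),\text{ then }q\text{ separates }uz',u'z'. \tag{2}$$
Indeed, the map that both runs apply while reading $z$ can also be applied while reading $z'$.

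**Definition 8** A *leak on the first track* consists of a state $q$, strings $U,U',V$ of equal length, and a string $z$, such that

1. $q\cdot(U,V)=q\cdot(U',V)=q$;
2. $\alpha(Uz)=\alpha(U'z)=\alpha(z)$;
3. $q$ separates $Uz$ and $U'z$.

A leak on the second track is defined by exchanging the tracks.

Informally, the automaton can ignore the difference between $U$ and $U'$ any number of times, and yet that difference can be made to matter. We will show that a relation without leaks has a bounded program.

The first step concerns an arbitrary complete deterministic automaton over $\Gamma\times\Gamma$. Call a state *ambiguous* if it has two loops whose labels are equal on one track and different on the other.

**Lemma 9** *Let $p$ be an unambiguous state, with strongly connected component $C$. A bounded program can remove from $(x,y)\in D$ the longest prefix on which the run from $p$ stays in $C$, and determine the state reached.*

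*Proof* For $p_1,p_2\in C$, let $S(p_1,p_2)$ be the set of pairs leading from $p_1$ to $p_2$. It is the graph of a partial bijection. Otherwise two of its pairs could be completed to loops making $p$ ambiguous. This bijection and its inverse are rational functions.

The program keeps a state $p_1\in C$, initially $p$, and the unread suffixes $x,y$. It repeats the following round.

1. Consider the strings $v$ for which $x$ has a prefix $u$ of length $|v|$ with $p_1\cdot(u,v)\in C$. Compute the lexicographically least of the longest such strings, and call it $\hat y$. The map $x\mapsto\hat y$ is first-order definable from automatic relations, so it is rational.
2. Compute $v=\hat y\wedge y$. The prefix $u$ of $x$ of length $|v|$ satisfies $p_1\cdot(u,v)\in C$. To find it, compute for each $p_2\in C$ the preimage of $v$ under $S(p_1,p_2)$, if it exists, and test whether it is a prefix of $x$. By determinism exactly one $p_2$ succeeds. Remove $(u,v)$ and move to $p_2$.
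3. Stop if no input remains or the next pair of letters leaves $C$. Otherwise remove that pair and update the state.

The program follows the true run, so it remains to bound the number of rounds. Let $(X,Y)$ be the whole prefix that is to be removed, and consider a round that does not stop. By maximality, $\hat y$ is at least as long as the part of $Y$ unread at the start of the round.

Form $Y'$ by appending $\hat y$ to the part of $Y$ already read, and truncating to length $|Y|$. Then $p\cdot(X,Y')\in C$. The first position where $Y'$ differs from $Y$ is the one removed in step 3. Different rounds thus give different strings $Y'\ne Y$.

For each end state in $C$, at most one string can be paired with $X$ in a run from $p$. Hence there are at most $|C|$ rounds. □

**Proposition 10** *A regular relation $R\subseteq D$ with no leak on either track is decided by a bounded program.*

*Proof* Call two strings on the first track *$q$-twins* if they have the same length and profile, and $q$ does not separate them. This is an automatic equivalence relation. The map taking a string to its lexicographically least $q$-twin is therefore rational, and its range $X_q$ is regular.

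Choose a morphism $\gamma_q$ into a finite monoid such that $\gamma_q(u)$ determines both $\alpha(u)$ and whether $u\in X_q$. Define twins and a morphism $\gamma'_q$ for the second track in the same way. Let $P_q$ be the deterministic automaton whose state after reading $(u,v)$ is
$$\big(q\cdot(u,v),\ \gamma_q(u),\ \gamma'_q(v)\big).$$

*The program.* It works in stages. At the start of a stage it holds a state $q$ and a pair $(x,y)$, such that the original input is in $R$ exactly when $(x,y)\in R_q$. Initially these are the initial state and the input.

It replaces $x$ and then $y$ by their least $q$-twins. This preserves the invariant and both profiles. It then follows the run of $P_q$ on $(x,y)$. As long as input remains and the current state is unambiguous, it applies Lemma 9 and reads one more pair of letters, if there is one. Each iteration leaves a component or exhausts the input, so the number of iterations is bounded.

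If the input is exhausted, the program knows the answer. Otherwise it has reached an ambiguous state of $P_q$. Write $x=x_0x_1$ and $y=y_0y_1$, where $(x_0,y_0)$ has been read. The next stage starts with $p=q\cdot(x_0,y_0)$ and $(x_1,y_1)$.

*The number of stages.* The *configuration* of a stage is $(q,\alpha(x),\beta(y))$. On the finite set of triples consisting of a state and two profiles, define
$$(q,\alpha(u)A,\beta(v)B)\ \leadsto\ (q\cdot(u,v),A,B)\qquad\text{for }|u|=|v|.$$
This relation is reflexive and transitive. Successive stages satisfy
$$(q,\alpha(x),\beta(y))\ \leadsto\ (p,\alpha(x_1),\beta(y_1)).$$
We claim that the reverse relation never holds. It follows that no configuration is repeated, which bounds the number of stages.

Suppose that it does hold. By symmetry, assume that the ambiguous state has loops $(u,v)$ and $(u',v)$ with $u\ne u'$. Then
$$p\cdot(u,v)=p\cdot(u',v)=p,\qquad \gamma_q(x_0u)=\gamma_q(x_0u')=\gamma_q(x_0).$$
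Since $x\in X_q$, the strings $x_0ux_1$ and $x_0u'x_1$ are distinct members of $X_q$. They have the same length and profile, but they are not twins. Hence $q$ separates them.

The reverse relation supplies $w,w'$ with $p\cdot(w,w')=q$ and $\alpha(x_1)=\alpha(wx)$. Put
$$U=x_0uw,\qquad U'=x_0u'w,\qquad V=y_0vw',\qquad z=x.$$
Both $(U,V)$ and $(U',V)$ are loops at $q$. Also
$$\alpha(Uz)=\alpha(x_0u)\alpha(wx)=\alpha(x_0)\alpha(x_1)=\alpha(z),$$
and likewise for $U'$. Finally, (2) allows us to replace $x_1$ by $wx$, so $q$ separates $Uz$ and $U'z$. This is a leak, contrary to the hypothesis. □

## 4 Learnability

In the mistake bound model (Littlestone 1988), a learner receives strings one at a time, predicts whether each is in the target language, and is then told the answer. A class has a *finite mistake bound* if some learner makes at most a fixed number of mistakes, for all targets and all sequences. Equivalently, the class has finite Littlestone dimension. The learner need not be efficient or even computable.

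### 4.1 Mistake bounds

A *ladder* of length $m$ in a relation consists of $x_1,\dots,x_m$ and $y_1,\dots,y_m$ such that $(x_i,y_j)$ belongs to the relation for $i<j$, and does not for $i>j$. Reversing the numbering exchanges the two cases. In particular, a relation and its transpose have ladders of the same lengths. A relation is *stable* if these lengths are bounded.

A finite mistake bound implies stability, as is well known (see Chase and Freitag 2019). In a ladder of length $2m+1$, the language named $y_{2j+1}$ contains $x_{2i}$ exactly when $i\le j$. Binary search then forces $\lfloor\log_2(m+1)\rfloor$ mistakes. Padding causes no difficulty: once the first and last indices of a ladder are dropped, all its entries are correctly padded strings and names.

For the next three statements let $R\subseteq D$ be regular and stable, with the notation of Sect. 3.2.

**Lemma 11** *Let $q,s,s'$ be states. Suppose that for every $m$ there are strings $x_1,\dots,x_m,y_1,\dots,y_m$ of a common length such that $q\cdot(x_i,y_j)$ equals $s$ for $i<j$ and $s'$ for $i>j$. Then $s=s'$.*

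*Proof* Otherwise, by minimality, we can prepend a pair that reaches $q$ and append a pair that distinguishes $s$ from $s'$. This gives ladders of every length. □

The next lemma says that a change which is invisible before an event on the second track is also invisible after it.

**Lemma 12** *Let $T,T',V_0,V_1,V_2$ have equal length. Suppose that*
$$p\cdot(T,V_0)=p\cdot(T',V_0)=p,\qquad p\cdot(T,V_1)=s,$$
*and that $g=\mu(T,V_2)$ is idempotent and fixes $s$. Then $s\,\mu(T',V_2)\,g=s$.*

*Proof* For $1\le i,j\le m$, take
$$x_i=T^iT'T^{m+1-i},\qquad y_j=V_0^jV_1V_2^{m+1-j}.$$
The run from $p$ ends in $s$ if $i<j$, and in $s\,\mu(T',V_2)\,g$ if $i>j$. Apply Lemma 11. □

**Proposition 13** *A stable regular relation has no leak on either track.*

*Proof* By symmetry it suffices to refute a leak $(q,U,U',V,z)$ on the first track. Every $w\in\{U,U'\}^*$ satisfies $\alpha(wz)=\alpha(z)$. It also labels a loop at $q$ when paired with the power of $V$ of the same length.

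*Two strings with the same profile.* The minimal ideal of the finite semigroup $S=\alpha(\{U,U'\}^+)$ contains an idempotent $E$, and $ESE$ is a group with identity $E$ (see Pin 1986). Choose $\theta\in\{U,U'\}^+$ with $\alpha(\theta)=E$, and let $N$ be the order of this group. The strings
$$a=(\theta U\theta)^N,\qquad a'=(\theta U'\theta)^N$$
have the same length, and both have profile $E$. If $v$ is the power of $V$ of that length, then
$$q\cdot(a,v)=q\cdot(a',v)=q. \tag{3}$$

*Two states that record the difference.* Let $k=|Q|^2+1$. By (2), $q$ separates $U\theta^kz$ and $U'\theta^kz$. Fix a second track witnessing this. Consider the pairs of states reached by the two runs after $U\theta^i$ and $U'\theta^i$, for $1\le i\le k$. Some pair $(s,s')$ occurs twice, say at $i<j$. We have $s\ne s'$, because the runs read the same remaining input and only one accepts.

While reading $\theta^i$, both runs apply the same map, which lies in $\alpha(\theta^i)=\alpha(\theta)$. Hence a single second track leads from $q$ to $s$ on $U\theta$, and to $s'$ on $U'\theta$. These strings are suffixes of $a$ and $a'$, preceded by members of $\{U,U'\}^*$. Prepending a power of $V$ gives a string $c$ with
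$$q\cdot(a,c)=s,\qquad q\cdot(a',c)=s'. \tag{4}$$

Between the two occurrences of $(s,s')$, both runs apply a map in $\alpha(\theta^{j-i})=E$ that fixes $s$ and $s'$. Let $g$ be an idempotent power of it. Since $EE=E$, we have $g\in E$. So there are $b,b'$ with
$$\mu(a,b)=\mu(a',b')=g,\qquad sg=s,\qquad s'g=s'. \tag{5}$$

*The record survives both strings.* Put $h=\mu(a',b)$ and $h'=\mu(a,b')$. By (3)–(5), Lemma 12 applies at $p=q$ to the tuples $(a,a',v,c,b)$ and $(a',a,v,c,b')$. It gives
$$shg=s,\qquad s'h'g=s'.$$
Apply the lemma a third time, at $p=s'$, with
$$T=aa',\qquad T'=a'a',\qquad V_0=b'b',\qquad V_1=V_2=bb'.$$
Its hypotheses hold because $\mu(T,V_0)=h'g$ and $\mu(T',V_0)=\mu(T,V_1)=g$, and these maps fix $s'$. Since $\mu(T',V_2)=hg$, the conclusion is $s'hg=s'$.

Thus $\mu(aa,bb)=g$ and $\mu(a'a,bb)=hg$ each fix both $s$ and $s'$.

*A ladder.* For $1\le i,j\le m$, put
$$x_i=(aa)^i(a'a)^{m+1-i},\qquad y_j=(vv)^j(cb)(bb)^{m-j}.$$
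After $j$ double blocks, the run from $q$ is again at $q$. If $i<j$, it next reads $(a'a,cb)$ and reaches $s'$. If $i>j$, it reads $(aa,cb)$ and reaches $s$. All later double blocks preserve the state. Lemma 11 gives $s=s'$, a contradiction. □

There is a second, simpler way to exclude leaks. Call a class *sparse* if, for some polynomial $P$ and all $n$, each language has at most $P(n)$ strings of length at most $n$, and each string belongs to $L_y$ for at most $P(n)$ names $y$ of length at most $n$.

**Theorem 14** *Let $\mathcal L$ be an automatic class that has a finite mistake bound, or is sparse. Then its membership relation has a kernel representation of finite dimension. In particular, $\mathcal L$ has finite sign-rank.*

*Proof* By Propositions 7 and 10, it suffices to show that the membership relation has no leak. With a finite mistake bound, this is Proposition 13.

For a sparse class, suppose there is a leak on the first track. Some pair $(u_0,v_0)$ reaches $q$. Since $q$ separates two strings, some pair $(u_1,v_1)$ is accepted from $q$. Then $(u_0wu_1,v_0V^kv_1)\in R$ for all $w\in\{U,U'\}^k$. A single language thus contains $2^k$ strings of length $O(k)$, contradicting sparseness for large $k$. The second track is symmetric. □

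### 4.2 Consequences

In many cases the length bound can be removed from the kernel.

**Corollary 15** *Let $\mathcal L$ be as in Theorem 14. Suppose there is an integer $\delta$ such that $x\in L_y$ implies $\big||x|-|y|\big|\le\delta$. Then there is one polynomial-time feature map $\Sigma^*\to\mathbb Q^{d'}$ under which every $L_y$ is the preimage of an open half-space.*

*Proof* Use $2\delta+1$ blocks of $d$ coordinates, numbered modulo $2\delta+1$, and put $n(l)=l+\delta+1$. For a string $x$ of length $l$, place $\phi(x^{[n(l)]})$ in block $l$. For a name $y$, place $\psi(y^{[n(l)]})$ in block $l$ for every $l\ge0$ within $\delta$ of $|y|$. In each case evaluate at $t^{(n(l))}$, and fill unused blocks with zeros. Scale each vector by a positive rational so that its $\ell_1$ norm is below 1.

The inner product has absolute value below 1, and it has the correct sign when the lengths differ by at most $\delta$. Add the features $1,|x|,\dots,|x|^{4\delta+2}$, and use them to subtract $\prod_{j=-\delta}^{\delta}(|x|-|y|-j)^2$. This term is zero when the lengths differ by at most $\delta$, and at least 1 otherwise. □

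For example, fix any finite string rewriting system and a number $k$. Let $L_y$ contain the strings obtainable from $y$ in at most $k$ steps. This class is automatic and sparse, and the corollary applies. Hamming balls and Levenshtein balls of fixed radius are special cases.

We can also join the two tracks into one sentence, obtaining cross-serial or nested dependencies.

**Corollary 16** *Let $R\subseteq D$ be regular and stable, and let $\#\notin\Gamma$. Each of the languages*
$$\{x\#y:(x,y)\in R\},\qquad \{x\#y^R:(x,y)\in R\}$$
*has the form $\{w:f(w)>0\}$ for a series $f$ over $K$.*

*Proof* Propositions 13, 10 and 7 give a bilinear function $H$ over some $K_r$ with the signs of $R$. Its formula makes sense for unequal lengths too. Put
$$f(x\#y)=t_{r+1}H(x,y)-(|x|-|y|)^2,$$
and let $f$ vanish on strings without exactly one $\#$. This is a sum of Cauchy products, and it is positive exactly on the first language. For the second, reverse the series applied to $y$. □

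Half-spaces are needed in Theorem 14. The class $L_y=\Sigma^*\setminus\{y\}$ is automatic and has mistake bound 1. If all its languages were planar, no feature vector would lie in the affine span of the others. The feature space would then have infinite dimension.

### 4.3 PAC learnability

The span learner also achieves PAC learning from positive data, with a hypothesis always contained in the target. We show that this weaker form of learnability does not guarantee a finite-dimensional kernel.

Let strings have letters in $\{0,1\}^2$. A name has the form $y=u\,?^k\,v$, with $u,v\in\{0,1\}^*$ and $k\ge1$. Its *gap* is the interval occupied by question marks. The language $G_y$ contains the strings of length $|y|$ such that

- before the gap, the first bits spell $u$;
- inside the gap, the letter $(1,1)$ does not occur;
- after the gap, the second bits spell $v$.

These languages form an automatic class $\mathcal G$, over the union of the two alphabets.

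**Theorem 17** *The class $\mathcal G$ and its closure under intersection have VC dimension at most 4. The class is PAC-learnable in polynomial time from positive data, without false positives, using a number of examples independent of the length. However, its sign-rank on strings and names of length at most $n$ is $\Omega(\log n/\log\log n)$.*

*Proof* Suppose that intersections of members of $\mathcal G$ shatter five strings $x_1,\dots,x_5$. Then there are names $y_1,\dots,y_5$ with $x_i\in G_{y_j}$ exactly when $i\ne j$. All have the same length. Let $[l_i,r_i]$ be the gap of $y_i$.

Every sequence of five numbers has a monotone subsequence of length three. After renumbering, we may therefore assume that $l_1\le l_2\le l_3$ and that $r_2$ lies between $r_1$ and $r_3$. Both $x_2$ and $x_4$ belong to $G_{y_1}\cap G_{y_3}$. Their first bits thus agree before $l_3$, and their second bits agree after $\min(r_1,r_3)$.

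Since $x_4\in G_{y_2}$, the string $x_2$ satisfies the conditions of $y_2$ outside its gap. Consider a position $j$ inside that gap. If $j$ is in the gap of $y_1$ or $y_3$, then $x_2$ does not have $(1,1)$ there. Otherwise $r_1<j<l_3$, so $x_2$ and $x_4$ have the same letter there. Hence $x_2\in G_{y_2}$, a contradiction.

The learner outputs the intersection of all members of $\mathcal G$ containing the sample, as in Natarajan (1987). This hypothesis is consistent and is contained in the target. The VC bound gives a sample size independent of the length (Blumer et al. 1989). For each of the $O(n^2)$ possible gaps, one example determines the only candidate name, so the learner runs in polynomial time.

For the lower bound, let $m\ge2$ and write $[m]=\{1,\dots,m\}$. Take any function $F:[m]^m\times[m]\to\{0,1\}$. For $p\in[m]^m$, construct a string $x(p)$ with $m$ blocks. The positions of block $l$ are indexed by $w\in[m]^l$. At position $w$:

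- the first bit is 1 exactly when $w=p_1\cdots p_l$;
- the second bit is $1-F(wp_{l+1}\cdots p_m,l)$.

The total length is at most $2m^m$. Block $l$ avoids $(1,1)$ exactly when $F(p,l)=1$.

Let $y(p,l)$ have block $l$ as its gap, and let it copy the first bits of $x(p)$ before the gap and the second bits after it. This name does not depend on $p_l$, and
$$x(p)\in G_{y(p,l)}\iff F(p,l)=1.$$

Suppose that dimension $d$ suffices for lengths up to $2m^m$. Introduce $d$ real variables for each $p$, and $d$ for each choice of $l$ and $(p_i)_{i\ne l}$. There are $N=2dm^m$ variables. The inner products associated with the pairs $(p,l)$ are $M=m^{m+1}$ fixed quadratic polynomials in them. Since $F$ was arbitrary, these polynomials take all $2^M$ strict sign patterns.

By Warren's theorem (1968), $M\ge N$ quadratic polynomials in $N$ real variables take at most $(8eM/N)^N$ strict sign patterns. If $d\le m/16$, then $\xi=M/N\ge8$ and $2^\xi\le8e\xi$, which is false. Hence $d>m/16$. Taking the largest $m$ with $2m^m\le n$ completes the proof. □

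## 5 Discussion

For automatic classes we now have the implications
$$\text{finite mistake bound}\ \Longrightarrow\ \text{finite sign-rank}\ \Longrightarrow\ \text{finite VC dimension}.$$
The first is Theorem 14 and the second is standard. Both are strict, by the thresholds $\{a^i:i\le j\}$ and by Theorem 17 respectively.

We have not characterised exactly the automatic classes of finite sign-rank. Nor do we know whether the length restriction in Corollary 15 is needed. A further question concerns hyperplanes. An automatic class learned from positive data with boundedly many mistakes and no false positives falls under Theorem 14, but we have not shown that it must be planar in finite dimension.

The construction is expensive. Each simulated instruction enlarges the automata, and the parameters need polynomially many bits. We claim no useful margin.

### 5.1 Related work

Kontorovich et al. (2006) represent the piecewise testable languages by half-spaces in an infinite-dimensional space. Hayashi and Kamigaito (2025) obtain linear separability for subregular languages determined by finitely many predicates. A fixed finite set of predicates defines only finitely many languages, whereas our classes are in general infinite. Benedikt and Mansutti (2026) prove that finite VC dimension gives polynomial-time fitting over automatic structures. Theorem 17 shows that their hypothesis does not give a linear representation of bounded dimension.

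Several ingredients have precedents. Landau and Vishkin (1988) compute small edit distances by jumping over common prefixes. Beigel et al. (1995) combine sign conditions through rational approximation and then clear denominators. Fang et al. (2025) use stability to exchange the order of events, a principle that also underlies Lemma 12. Bounding sign-rank by counting sign patterns goes back to Alon et al. (1985).

## 6 Conclusion

Every automatic class with a finite mistake bound consists of half-spaces for a string kernel of fixed dimension, with decay parameters chosen according to the length. For such classes, learnability by any method already guarantees a linear representation by weighted automata. PAC learnability from positive data does not.
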